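\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\spn}{span}

\title{\bf The Global Topology of Low-Rank Matrix Optimization\\ Over an Affine Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
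\maketitle

\begin{abstract}
Low-rank matrix optimization over an affine set (rank-MOA) minimizes a function $f$ over the real matrices of rank at most $r$ that satisfy $l$ affine equations. We prove two global theorems about this problem, with no constraint qualification or genericity assumption. First, the feasible set is $\big(\binom{r+2}{2}-l-2\big)$-connected, and this degree is optimal. The Barvinok--Pataki rank bound is the case of degree $-1$. Second, let $f$ be strongly convex with condition number $\kappa$, and let a strict sublevel set contain a feasible matrix of rank $s\le r$. Then every $j$-sphere of feasible matrices in this sublevel set can be contracted within it, keeping the affine equations, through matrices of rank at most
\[
\Big\lceil r+\frac{(\kappa\sqrt s-\sqrt r)_+^2}{\kappa^2-1}\Big\rceil+\Big\lceil\sqrt{2(l+j)}\,\Big\rceil .
\]
For paths, the first term is exact and the order $\sqrt l$ of the second cannot be improved. Both theorems follow from a rank reduction theorem for families of spectrahedra. We apply the results to semidefinite programming and low-rank representation. We also find the exact rank at which the completions of a partial matrix become connected, in terms of the degeneracy of its pattern.
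\end{abstract}

\section{Introduction}

The subject of this paper is the global structure of the problem
\begin{equation}\label{P}
\begin{aligned}
\min_{X\in\R^{m\times n}}\ & f(X)\\
\text{s.t.}\ \ & \langle A^i,X\rangle=b_i,\quad i=1,\dots,l,\\
& \rank(X)\le r,
\end{aligned}\tag{rank-MOA}
\end{equation}
where $f$ is continuous and $r\ge1$. We write $\A(X)=(\langle A^i,X\rangle)_{i=1}^l$ and
\[
\cL:=\{X:\A(X)=b\},\qquad \R(r):=\{X:\rank(X)\le r\},
\]
and we assume that $\cL\neq\emptyset$. The strict sublevel sets of the problem are
\[
\F(r,t):=\{X\in\cL\cap\R(r):f(X)<t\}.
\]
Matrix completion, matrix sensing and low-rank representation all have this form.

Li, Xiu and Luo \cite{LXL} computed the Fr\'echet normal cone of $\cL\cap\R(r)$ under linear independence assumptions and derived first- and second-order optimality conditions. This local theory has since been extended \cite{LL,YGY}, and error bounds have been added to it \cite{CSZ}. It says little about how different feasible points are related. For convex $f$, a stationary point of rank $r$ is shown in \cite{LXL} to be optimal only within a subspace of dimension $r^2$. A method that moves continuously through feasible points needs more. It needs the feasible set to be connected, and it needs to reach better points without crossing a barrier in $f$.

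Three lines of earlier work bear on these questions. The first concerns existence. A feasible system of $l<\binom{r+2}{2}$ affine equations has a solution of rank at most $r$. This is due to Barvinok \cite{Bar} and Pataki \cite{Pat} for positive semidefinite matrices; see \cite{Mes,dSP} for general matrices. The second concerns linear objectives over semidefinite matrices of bounded rank \cite{BM,BVB,WW}. Under regularity assumptions, Waldspurger and Waters \cite{WW} identified $l<\binom{r+1}{2}+r$ as the range in which a generic cost has no spurious second-order points. Special costs can have spurious local minimizers at much larger ranks \cite{OSV}. The third concerns objectives of condition number $\kappa$ without affine constraints. There, rank of order $\kappa^2s$ lets local methods compete with the best matrix of rank $s$ \cite{LB,HLB,Zha}; see also \cite{MZ}.

On the topological side, Larman and Rogers \cite{LR} constructed paths in the one-skeleton of a convex body. Together with Pataki's count of face dimensions, this is the natural precursor of our first theorem in degree $0$. The homology of systems of quadratic equations, which is the case of rank one, is studied in \cite{AL}. Connectedness theorems for complex projective degeneracy loci go back to \cite{FL}, and connectedness of sublevel sets is a familiar question for neural networks \cite{FB,VBB}. We know of no earlier bound on the higher connectivity of $\cL\cap\R(r)$ for an arbitrary real affine set, and of no sharp bound on the rank needed to remove the barriers of a convex objective.

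We establish both. Theorem~\ref{thm:feas} shows that the rank constraint creates no homotopy in degrees up to $\binom{r+2}{2}-l-2$, and Example~\ref{ex:sharp} shows that it can create homotopy in the next degree. The theorem also allows nonlinear constraints on $\A(X)$ and a nuclear norm penalty. Theorem~\ref{thm:main} treats strongly convex objectives. In its simplest case it says that any two feasible points can be joined, with arbitrarily small barrier, once the rank bound is raised by
\[
\Big\lceil\frac{\kappa-1}{\kappa+1}\,r\Big\rceil+\big\lceil\sqrt{2l}\,\big\rceil .
\]
Theorem~\ref{thm:lower} shows that the first term is exact and that the second has the right order. Thus conditioning and affine constraints, which have been studied separately, enter a single bound additively.

The proofs use several known devices: the count of face dimensions from \cite{Bar,Pat}, its variant with an eigenvalue bound \cite{TSSMV,LX}, the semidefinite lift of the nuclear norm \cite{Faz}, and the perspective relaxation of the rank constraint \cite{BCP,GRG}. The new steps are to reduce the rank of a whole continuous family at once, and to pass the condition number through the perspective relaxation without loss.

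Section 2 proves the rank reduction theorem. Section 3 derives the connectivity theorems and the matching examples. Section 4 treats three applications, and Section 5 concludes.

We write $\Sym^n$ for the symmetric matrices of order $n$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $P^\dagger$ for the pseudoinverse. We put $|X|=(X^\top X)^{1/2}$ and $x_+=\max\{x,0\}$. The symmetric part of a square matrix $X$ is $(X+X^\top)/2$, and $\Diag$ forms block diagonal matrices. The closed unit ball of $\R^d$ is $\D^d$, with $\partial\D^0=\emptyset$. All maps are continuous.

\section{Rank Reduction in Families}

The Barvinok--Pataki argument moves one matrix to the boundary of its face, and repeats. These moves are not continuous in the matrix. In this section we show that a $d$-parameter family can still be deformed out of all faces of dimension greater than $d$. We first recall the notions involved.

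A space $B$ is \emph{$d$-connected} if, for $-1\le j\le d$, every map $\partial\D^{j+1}\to B$ extends to $\D^{j+1}$. For $d=-1,0,1$ this means nonempty, path connected and simply connected. A pair $(A,B)$ with $B\subseteq A$ is \emph{$d$-connected} if, for $0\le i\le d$, every map $(\D^i,\partial\D^i)\to(A,B)$ is homotopic, with its boundary values fixed, to a map into $B$; see \cite[Section 4.1]{Hat}. Two facts are immediate. If $(A,B)$ and $(B,C)$ are $d$-connected, so is $(A,C)$. If $(A,B)$ is $d$-connected and $A$ is nonempty and convex, then $B$ is $(d-1)$-connected.

We use two theorems of real algebraic geometry \cite[Theorems 9.2.1 and 9.3.2]{BCR}.
\begin{itemize}
\item \emph{Triangulation.} A compact semialgebraic set has a finite semialgebraic triangulation in which finitely many given semialgebraic subsets are unions of open simplices.
\item \emph{Hardt triviality.} The target of a continuous semialgebraic map has a finite semialgebraic partition such that, over each part, the map is topologically the projection of a product.
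\end{itemize}

\begin{lemma}\label{lem:cell}
Let $d\ge0$ and let $B\subseteq A$ be compact semialgebraic sets. Suppose that $A\setminus B$ is homeomorphic to $\R^e$ with $e>d$, or to a closed half-space $\R^{e-1}\times[0,\infty)$. Then $(A,B)$ is $d$-connected.
\end{lemma}

\begin{proof}
By triangulation, $B$ is a strong deformation retract of an open neighborhood $N$ in $A$. It therefore suffices to deform a given map $\Gamma:(\D^i,\partial\D^i)\to(A,B)$, $i\le d$, into $N$. Identify $A\setminus B$ with $\R^e$ or the half-space. The compact set $A\setminus N$ lies in a ball $\{\|x\|<R\}$. Each deformation below changes only values in a compact part of $A\setminus B$. It therefore extends continuously to $\D^i$ and fixes the boundary values.

In the half-space, use
\[
(u,v)\mapsto\big(u,\max\{v,\theta(2R-\|u\|)\}\big),\qquad 0\le\theta\le1.
\]
At $\theta=1$ every image point satisfies $\|u\|+v\ge2R$, so it lies in $N$.

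In $\R^e$, choose a polynomial map $\Gamma'$ with $\|\Gamma'-\Gamma\|<1$ on the compact set $\Gamma^{-1}(\{\|x\|\le3\})$. Choose a cutoff $\chi:\R^e\to[0,1]$ that equals $1$ for $\|x\|\le2$ and $0$ for $\|x\|\ge3$. Deform $\Gamma$ linearly to $\Gamma+\chi(\Gamma)(\Gamma'-\Gamma)$. The values of the new map in the open unit ball are values of $\Gamma'$, and these form a null set because $i<e$. Hence the new map misses a point $p$ with $\|p\|<1$. The deformation
\[
x\mapsto p+\max\Big\{1,\frac{\theta(R+1)}{\|x-p\|}\Big\}(x-p),\qquad 0\le\theta\le1,
\]
now carries it into $N$.
\end{proof}

\begin{lemma}\label{lem:fiber}
Let $d\ge0$, let $B\subseteq A$ be compact semialgebraic sets, and let $\pi:A\setminus B\to\R^p$ be a bounded semialgebraic map. Suppose that each nonempty fiber of $\pi$ has the form $O\cap\{h\le0\}$, where $O$ is a relatively open convex set of dimension greater than $d$ and $h$ is an affine function. Then $(A,B)$ is $d$-connected.
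\end{lemma}

\begin{proof}
Place the origin at a point of $O$, and let $\omega$ be the gauge of $O$ in its affine hull. The map $x\mapsto x/(1-\omega(x))$ is a homeomorphism of $O$ onto this hull, and it preserves rays. If $h\le0$ on $O$, the fiber is thus homeomorphic to $\R^e$ with $e>d$. Otherwise we can place the origin at a zero of $h$, and the fiber is homeomorphic to a closed half-space.

Take a cube containing the image of $\pi$, and triangulate it compatibly with a Hardt partition. List the open simplices $\sigma_1,\sigma_2,\dots$ in order of nondecreasing dimension. Each union $\sigma_1\cup\dots\cup\sigma_i$ is closed. Hence
\[
A_i:=B\cup\pi^{-1}(\sigma_1\cup\dots\cup\sigma_i)
\]
is compact and semialgebraic. The difference $A_i\setminus A_{i-1}$ is empty or homeomorphic to the product of $\sigma_i$ with a fiber. By Lemma~\ref{lem:cell}, every pair $(A_i,A_{i-1})$ is $d$-connected, and so is $(A,B)$.
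\end{proof}

Now let $\K=\{x\in\R^N:M(x)\succeq0\}$, where $M$ is an affine map into symmetric matrices. The \emph{open face} of $x\in\K$ is
\[
O(x):=\{x'\in\K:\ker M(x')=\ker M(x)\}.
\]
It is a convex open subset of the affine space $\{x':\ker M(x')\supseteq\ker M(x)\}$. Indeed, within that space it is defined by positive definiteness of $M(x')$ on $(\ker M(x))^\perp$.

\begin{theorem}\label{thm:red}
Let $\K'\subseteq\K$ be a closed semialgebraic union of open faces, and let $\Lambda$ be a linear map on $\R^N$. Let $T$ be a compact semialgebraic set of pairs $(y,h)$, where $y$ is in the target of $\Lambda$ and $h$ is an affine function on $\R^N$. Put
\[
E:=\{(y,h,x):(y,h)\in T,\ x\in\K,\ \Lambda x=y,\ h(x)\le0\},\qquad E':=E\cap\{x\in\K'\}.
\]
Suppose that $E$ is bounded and that
\[
\dim\big(O(x)\cap\Lambda^{-1}(y)\big)>d\qquad\text{for all }(y,h,x)\in E\setminus E'.
\]
Then $(E,E')$ is $d$-connected.
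\end{theorem}

\begin{proof}
We may assume $d\ge0$. For $i\ge-1$ put $E_i:=E'\cup\{(y,h,x)\in E:\rank M(x)\le i\}$. These compact semialgebraic sets increase from $E'$ to $E$. On $E_i\setminus E_{i-1}$ the rank of $M(x)$ is constant. There the orthogonal projector $\Pi(x)$ onto $\ker M(x)$ is a continuous semialgebraic function of $x$. Define $\pi(y,h,x):=(y,h,\Pi(x))$ on $E_i\setminus E_{i-1}$. Since $\K'$ is a union of open faces, the fiber through $(y,h,x)$ is
\[
\{(y,h)\}\times\big(O(x)\cap\Lambda^{-1}(y)\cap\{h\le0\}\big).
\]
Lemma~\ref{lem:fiber} shows that each pair $(E_i,E_{i-1})$ is $d$-connected.
\end{proof}

The inequality $h\le0$ costs no dimension in this theorem, and $h$ may vary within the family. The first feature gives sharp constants. The second lets us handle nonlinear objectives.

\section{Connectivity of Feasible Sets and Sublevel Sets}

The affine constraints enter our bounds only through the numbers
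\begin{equation}\label{nu}
\nu(w):=\min_{U\in\R^{m\times w},\,V\in\R^{n\times w}}\dim\{Z\in\Sym^w:\A(UZV^\top)=0\}\ \ge\ \binom{w+1}{2}-l .
\end{equation}
We begin with the feasible set.

\begin{theorem}\label{thm:feas}
Let $K\subseteq\R^l$ be closed and semialgebraic, let $g:\R^l\to\R$ be continuous, and let $\lambda\ge0$ and $t\in\R$. Put
\[
\Omega:=\{X\in\R^{m\times n}:\A(X)\in K,\ g(\A(X))+\lambda\|X\|_*<t\}.
\]
Then the pair $(\Omega,\Omega\cap\R(r))$ is $(\nu(r+1)-1)$-connected. In particular, $\cL\cap\R(r)$ is $\big(\binom{r+2}{2}-l-2\big)$-connected.
\end{theorem}

\begin{proof}
Let $\Gamma:(\D^i,\partial\D^i)\to(\Omega,\Omega\cap\R(r))$ with $i<\nu(r+1)$. The points $(\A(\Gamma(z)),\|\Gamma(z)\|_*)$ form a compact subset of the open set $\{(y,\tau):g(y)+\lambda\tau<t\}$. Cover them by finitely many closed cubes inside that open set. Let $T$ be the intersection of the union of these cubes with $K\times\R$.

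We apply Theorem~\ref{thm:red} to the cone $\K$ of positive semidefinite matrices $Y\in\Sym^{m+n}$, with $\K'=\{Y\in\K:\rank(Y)\le r\}$. Write $Y_{12}$ for the upper right $m\times n$ block, put $\Lambda Y=\A(Y_{12})$, and identify $\tau$ with the function $h(Y)=\tr Y-2\tau$. The set $E$ is bounded.

If $\rank(Y)>r$, choose a matrix $R=\binom{U}{V}$ with $r+1$ independent columns in the range of $Y$. Then $Y+RZR^\top\in O(Y)$ for all small $Z\in\Sym^{r+1}$, and $\Lambda(RZR^\top)=\A(UZV^\top)$. The map $Z\mapsto RZR^\top$ is injective, so the dimension in Theorem~\ref{thm:red} is at least $\nu(r+1)$. Thus $(E,E')$ is $i$-connected.

By the singular value decomposition, the matrix
\[
Y(X):=\begin{bmatrix}|X^\top|&X\\X^\top&|X|\end{bmatrix}
\]
is positive semidefinite, has the same rank as $X$, and has trace $2\|X\|_*$. It is continuous in $X$. Hence $X\mapsto(\A(X),\|X\|_*,Y(X))$ lifts $\Gamma$ to a map into $(E,E')$. Deform this lift into $E'$ and take the block $Y_{12}$. For $Y\succeq0$ we have $\|Y_{12}\|_*\le\frac12\tr Y$ and $\rank(Y_{12})\le\rank(Y)$. We therefore obtain a deformation of $\Gamma$ within $\Omega$ that ends in $\Omega\cap\R(r)$.

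For the last assertion take $K=\{b\}$, $g=0$, $\lambda=0$ and $t=1$. Then $\Omega=\cL$ is convex.
\end{proof}

The degree cannot be raised for any $m,n>r$ and any $1\le l\le\binom{r+2}{2}$.

\begin{example}\label{ex:sharp}
Put $c=\binom{r+2}{2}-l$. Choose a $c$-dimensional affine subspace $\mathcal M$ of $\{Z\in\Sym^{r+1}:\tr Z=r+1\}$ that contains $I$. Let $\phi(X)$ be the symmetric part of the leading $(r+1)\times(r+1)$ block of $X$. The affine set $\cL=\phi^{-1}(\mathcal M)$ has codimension $l$. A matrix with positive definite symmetric part is invertible, so $\phi$ maps $\cL\cap\R(r)$ into $\mathcal M\setminus\{I\}$.

If $c=0$, the feasible set is empty. If $c\ge1$, the positive semidefinite matrices in $\mathcal M$ form a convex body with $I$ in its interior. Its boundary is a $(c-1)$-sphere of singular matrices. Padded with zeros, this sphere lies in $\cL\cap\R(r)$. It cannot be contracted there, because it cannot be contracted in $\mathcal M\setminus\{I\}$. In both cases $\cL\cap\R(r)$ fails to be $(c-1)$-connected.
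\end{example}

\begin{corollary}\label{cor:meas}
Let $f(X)=g(\mathcal B(X))+\lambda\|X\|_*$, where $\mathcal B:\R^{m\times n}\to\R^p$ is linear, $g:\R^p\to\R$ is convex and $\lambda\ge0$. For every $t>\inf_{\cL}f$, the set $\F(r,t)$ is $\big(\binom{r+2}{2}-l-p-2\big)$-connected. If $l+p\le\binom{r+2}{2}-2$, every strict local minimizer of \eqref{P} minimizes $f$ on all of $\cL$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:feas} to the map $(\A,\mathcal B)$ with $K=\{b\}\times\R^p$. The set $\Omega$ is nonempty and convex, which gives the first claim.

Let $X$ be a strict minimizer among the feasible points within distance $\eta>0$ of it. By compactness there is $t>f(X)$ such that $f\ge t$ at all feasible points at distance exactly $\eta$. The connected set $\F(r,t)$ therefore lies within distance $\eta$ of $X$. Hence $\F(r,f(X))$ is empty, and the first claim gives $f(X)=\inf_{\cL}f$.
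\end{proof}

We turn to objectives that depend on all entries of $X$. Their sublevel sets can be disconnected at every rank, so we ask how much additional rank reconnects them. We use the spectrahedron
\begin{equation}\label{K}
\K:=\Big\{(X,P,S)\in\R^{m\times n}\times\Sym^n\times\Sym^m:\ Y:=\begin{bmatrix}S&X\\X^\top&P\end{bmatrix}\succeq0,\ \ I-P\succeq0\Big\}.
\end{equation}
By the Schur complement, $(X,P,S)\in\K$ if and only if
\begin{equation}\label{schur}
0\preceq P\preceq I,\qquad\ker P\subseteq\ker X,\qquad S\succeq XP^\dagger X^\top .
\end{equation}
In particular, $\rank(X)\le\rank(P)$ and $\tr S\ge\|X\|_F^2$ on $\K$. The next proposition turns a bound on $\tr P$ into a bound on the rank, for a whole family at once.

\begin{proposition}\label{prop:round}
Let $f$ be continuously differentiable, and suppose that for some $\beta>0$,
\begin{equation}\label{smooth}
f(X')\le f(X)+\langle\nabla f(X),X'-X\rangle+\tfrac\beta2\|X'-X\|_F^2\qquad(X,X'\in\cL).
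\end{equation}
Let $\rho\ge1$, $k\ge0$ and $0\le d\le\nu(k+2)-2$ be integers. Let $z\mapsto(X_z,P_z,S_z)$ be a map $\D^d\to\K$ with
\[
X_z\in\cL,\qquad\tr P_z\le\rho,\qquad f(X_z)+\tfrac\beta2\big(\tr S_z-\|X_z\|_F^2\big)<t,
\]
and with $\rank(P_z)\le\rho+k$ on $\partial\D^d$. Then some map $\D^d\to\F(\rho+k,t)$ agrees with $X_z$ on $\partial\D^d$.
\end{proposition}

\begin{proof}
Put
\[
G_z:=\nabla f(X_z)-\beta X_z,\qquad c_z:=f(X_z)-\langle\nabla f(X_z),X_z\rangle+\tfrac\beta2\|X_z\|_F^2 .
\]
By \eqref{smooth} and $\tr S\ge\|X\|_F^2$,
\begin{equation}\label{major}
f(X)\le c_z+\langle G_z,X\rangle+\tfrac\beta2\tr S\qquad\text{whenever }(X,P,S)\in\K,\ X\in\cL .
\end{equation}
At $(X_z,P_z,S_z)$ the right side equals $f(X_z)+\frac\beta2(\tr S_z-\|X_z\|_F^2)$. By compactness, this is at most some $t'<t$ for all $z$.

For $0<\eta\le1$, let $T_0$ be a finite union of closed cubes that contains all pairs $(c_z,G_z)$ and lies within distance $\eta$ of the set of these pairs. Identify $(c,G)$ with the affine function
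\[
h(X,P,S)=c+\langle G,X\rangle+\tfrac\beta2\tr S-t'.
\]
We apply Theorem~\ref{thm:red} with $M=\Diag(Y,I-P)$ and
\[
\Lambda(X,P,S)=(\A(X),\tr P),\qquad T=\big(\{b\}\times[0,\rho]\big)\times T_0,\qquad\K'=\K\cap\{\rank(P)\le\rho+k\}.
\]
The set $\K'$ is a union of open faces, because $\ker P=\{v:(0,v)\in\ker Y\}$. Since $\|X\|_F^2\le\tr S$, the inequality $h\le0$ bounds $E$ uniformly in $\eta$. By \eqref{major}, $f(X)\le t'+\eta(1+\|X\|_F)$ on $E$. Fix $\eta$ so small that $f(X)<t$ on $E$.

Consider a point of $E\setminus E'$. It has $\rank(P)\ge\rho+k+1$ and $\tr P\le\rho$. If $P$ had $\rho$ eigenvalues equal to $1$, all its other eigenvalues would vanish. So it has at most $\rho-1$ such eigenvalues, and at least $k+2$ eigenvalues in $(0,1)$. Let the columns of $V$ be orthonormal eigenvectors for $k+2$ of the latter, and put
\[
R:=Y\begin{bmatrix}0\\V\end{bmatrix}=\begin{bmatrix}XV\\PV\end{bmatrix}.
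\]
This matrix has independent columns. For $Z\in\Sym^{k+2}$, the matrix $RZR^\top$ vanishes on $\ker Y$, and its lower right block vanishes on $\ker(I-P)$. Hence $Y+RZR^\top$ lies in the same open face as $Y$ when $Z$ is small. It has the same image under $\Lambda$ when
\[
\A\big(XVZ(PV)^\top\big)=0,\qquad\tr\big(PVZ(PV)^\top\big)=0.
\]
These equations leave at least $\nu(k+2)-1>d$ dimensions. Thus $(E,E')$ is $d$-connected.

The given family, with parameters $(b,\tr P_z)$ and $(c_z,G_z)$, is a map $(\D^d,\partial\D^d)\to(E,E')$. Deform it into $E'$ and take the component $X$. The result has values in $\F(\rho+k,t)$ and the prescribed boundary values.
\end{proof}

\begin{assumption}\label{ass}
The function $f$ is continuously differentiable, and there are $\mu>0$ and $\kappa\ge1$ such that, for all $X,X'\in\cL$,
\[
\tfrac\mu2\|X'-X\|_F^2\le f(X')-f(X)-\langle\nabla f(X),X'-X\rangle\le\tfrac{\kappa\mu}2\|X'-X\|_F^2 .
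\]
\end{assumption}

For $1\le s\le r$ define
\begin{equation}\label{varrho}
\varrho_\kappa(r,s):=\begin{cases}r+\dfrac{(\kappa\sqrt s-\sqrt r)^2}{\kappa^2-1},&\text{if }r<\kappa^2s,\\[2mm] r,&\text{if }r\ge\kappa^2s.\end{cases}
\end{equation}
In particular, $\varrho_\kappa(r,r)=r+\frac{\kappa-1}{\kappa+1}r$. This quantity comes from the increasing concave function
\begin{equation}\label{q}
q(x):=\frac{\kappa x}{1+(\kappa-1)x},\qquad\text{which satisfies}\quad\frac1{q(x)}-1=\frac1\kappa\Big(\frac1x-1\Big)\quad(x>0).
\end{equation}

\begin{lemma}\label{lem:q}
\begin{itemize}
\item[(i)] If $P,P'\succeq0$, then $\tr q(P+P')\le\tr q(P)+\tr q(P')$.
\item[(ii)] The maximum of $\psi(\theta):=r\,q(1-\theta)+s\,q(\theta)$ on $[0,1]$ is $\varrho_\kappa(r,s)$. If $r<\kappa^2s$, it is attained in $(0,\frac12]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $q(P+P')=\kappa(P+P')W$ with $W=(I+(\kappa-1)(P+P'))^{-1}$. Since $W\preceq(I+(\kappa-1)P)^{-1}$, we have $\kappa\tr(PW)\le\tr q(P)$. The same holds for $P'$.

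(ii) The function $\psi$ is concave, with $\psi(0)=r$ and $\psi'(0)=\kappa s-r/\kappa$. This settles the case $r\ge\kappa^2s$. Otherwise $\kappa>1$. Put $u=1+(\kappa-1)(1-\theta)$ and $v=1+(\kappa-1)\theta$, so that $u+v=\kappa+1$. By the Cauchy--Schwarz inequality,
\[
\psi(\theta)=\frac{\kappa}{\kappa-1}\Big(r+s-\frac ru-\frac sv\Big)\le\frac{\kappa}{\kappa-1}\Big(r+s-\frac{(\sqrt r+\sqrt s)^2}{\kappa+1}\Big)=\varrho_\kappa(r,s).
\]
Equality holds when $u/v=\sqrt{r/s}$. This occurs in $(0,\frac12]$, because $u/v$ decreases from $\kappa$ to $1$ on $[0,\frac12]$.
\end{proof}

We can now prove the main result on sublevel sets.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $1\le s\le r$, and suppose that $\F(s,t)\neq\emptyset$. Let $j,k\ge0$ be integers with $j\le\nu(k+2)-3$, which holds whenever
\[
l+j\le\frac{k(k+5)}2 .
\]
Then every map $\gamma:\partial\D^{j+1}\to\F(r,t)$ extends to a map
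\[
\D^{j+1}\to\F\big(\lceil\varrho_\kappa(r,s)\rceil+k,\ t\big).
\]
In particular, if $l\le k(k+5)/2$, any two points of $\F(r,t)$ are joined by a path in the latter set.
\end{theorem}

\begin{proof}
The sufficient condition follows from \eqref{nu} and $\binom{k+3}{2}-3=k(k+5)/2$.

Fix $\bar X\in\F(s,t)$ and $\varepsilon>0$. For any matrix $X$ put
\[
S(X):=XX^\top+\varepsilon I,\qquad P(X):=X^\top S(X)^{-1}X .
\]
Then $(X,P(X),S(X))\in\K$ and $\rank P(X)=\rank(X)$. Write a point of $\D^{j+1}$ as $z=(1-\theta)\zeta$ with $\|\zeta\|=1$ and $0\le\theta\le1$. With $X=\gamma(\zeta)$, define
\[
(X_z,\widehat P_z,\widehat S_z):=(1-\theta)\big(X,P(X),S(X)\big)+\theta\big(\bar X,P(\bar X),S(\bar X)\big)\in\K .
\]
This is continuous on $\D^{j+1}$, and $X_z\in\cL$. Now set
\[
P_z:=q(\widehat P_z),\qquad S_z:=\tfrac1\kappa\widehat S_z+\big(1-\tfrac1\kappa\big)X_zX_z^\top .
\]
We check the hypotheses of Proposition~\ref{prop:round} with $\beta=\kappa\mu$, $\rho=\lceil\varrho_\kappa(r,s)\rceil$ and $d=j+1$.

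First, $0\preceq P_z\preceq I$ and $\ker P_z=\ker\widehat P_z\subseteq\ker X_z$. By \eqref{q},
\[
X_zP_z^\dagger X_z^\top=\tfrac1\kappa X_z\widehat P_z^\dagger X_z^\top+\big(1-\tfrac1\kappa\big)X_zX_z^\top\preceq S_z .
\]
Hence $(X_z,P_z,S_z)\in\K$ by \eqref{schur}.

Second, $P(X)$ and $P(\bar X)$ have eigenvalues in $[0,1]$ and ranks at most $r$ and $s$. Lemma~\ref{lem:q} gives
\[
\tr P_z\le r\,q(1-\theta)+s\,q(\theta)\le\rho .
\]
On the boundary $\theta=0$, so $X_z=\gamma(z)$ and $\rank(P_z)\le r\le\rho$.

Third,
\[
\tr S_z-\|X_z\|_F^2=\tfrac1\kappa\big(\theta(1-\theta)\|X-\bar X\|_F^2+m\varepsilon\big).
\]
Strong convexity on $\cL$ therefore yields
\[
f(X_z)+\tfrac{\kappa\mu}2\big(\tr S_z-\|X_z\|_F^2\big)\le(1-\theta)f(X)+\theta f(\bar X)+\tfrac12\mu m\varepsilon .
\]
The image of $\gamma$ is compact, so the right side is less than $t$ for all $z$ when $\varepsilon$ is small. Proposition~\ref{prop:round} gives the extension.
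\end{proof}

For paths without affine constraints we may take $k=0$. The resulting rank is exactly optimal. The term of order $\sqrt l$ is also needed, even for least squares.

\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(i)] Let $1\le s\le r\le r'<\varrho_\kappa(r,s)$, with $s,r,r'$ integers. There are an instance with $l=0$ and quadratic $f$ satisfying Assumption~\ref{ass}, and a level $t$, such that some point of $\F(r,t)$ and some point of $\F(s,t)$ are not joined by any path in $\F(r',t)$.
\item[(ii)] Let $1\le k\le r$. There are an instance with $l=2k^2+k-1$ and $f(X)=\frac12\|X-H\|_F^2$, and a level $t$, such that two points of $\F(r,t)$ are not joined by any path in $\F(r+k-1,t)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The hypothesis forces $r<\kappa^2s$. Let $\theta\in(0,\frac12]$ maximize $\psi$, take $m=n=r+s$, and put
\[
X_0:=\frac{q(1-\theta)}{1-\theta}\Diag(I_r,0),\qquad X_1:=\frac{q(\theta)}{\theta}\Diag(0,I_s),\qquad D:=X_1-X_0 .
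\]
The matrix $X_\theta:=(1-\theta)X_0+\theta X_1$ is diagonal. Its diagonal entries $q_1,\dots,q_n$ equal $q(1-\theta)$ or $q(\theta)$, and their sum is $\varrho_\kappa(r,s)$. Define
\[
\xi(X):=\frac{\langle X-X_\theta,D\rangle}{\|D\|_F},\qquad f(X):=\frac\kappa2\|X-I\|_F^2-\frac{\kappa-1}2\,\xi(X)^2+\alpha\,\xi(X).
\]
Since $\xi(X_0)<0<\xi(X_1)$, we can choose $\alpha$ so that $f(X_0)=f(X_1)$. The Hessian of $f$ has eigenvalue $1$ in the direction $D$ and eigenvalue $\kappa$ on $D^\perp$. So Assumption~\ref{ass} holds with $\mu=1$.

By \eqref{q}, $x(1-x)\,(q(x)/x)^2=\kappa\,q(x)(1-q(x))$. Hence $\theta(1-\theta)\|D\|_F^2=\kappa\sum_iq_i(1-q_i)$, and
\[
\begin{aligned}
f(X_0)=f(X_1)&=f(X_\theta)+\tfrac12\theta(1-\theta)\|D\|_F^2\\
&=\frac\kappa2\sum_i\big[(1-q_i)^2+q_i(1-q_i)\big]=\frac\kappa2\big(n-\varrho_\kappa(r,s)\big).
\end{aligned}
\]
This is less than $t:=\frac\kappa2(n-r')$. Every path from $X_0$ to $X_1$ meets the hyperplane $\xi=0$. At a point of this hyperplane of rank at most $r'$, the Eckart--Young theorem gives $f(X)=\frac\kappa2\|X-I\|_F^2\ge t$.

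(ii) Take $m=n=r+k$. Let $\cL$ consist of the matrices whose leading $2k\times2k$ block has symmetric part $\Diag((1-\theta)I_k,\theta I_k)$ for some $\theta\in\R$. Its codimension is $\binom{2k+1}{2}-1=2k^2+k-1$. Put $H=\Diag(\frac12I_{2k},3kI_{r-k})$ and $t=k/2$. The matrices $\Diag(I_k,0,3kI_{r-k})$ and $\Diag(0,I_k,3kI_{r-k})$ lie in $\cL$, have rank $r$, and have objective value $k/4$.

A path between them in $\cL\cap\{f<t\}$ contains a point $X$ with $\theta=\frac12$ and $\|X-H\|_F^2<k$. The symmetric part of $X$ has the form
\[
\begin{bmatrix}\frac12I&C\\C^\top&3kI+C'\end{bmatrix},\qquad\|C\|_F^2<k,\quad\|C'\|_F^2<k .
\]
Its Schur complement $3kI+C'-2C^\top C$ is positive definite. Thus $X$ is invertible and has rank $r+k$.
\end{proof}

Take $s=r$ and $j=0$, and consider all instances with condition number at most $\kappa$ and at most $l$ constraints. A straight segment uses rank at most $2r$. So the least increase of rank that always removes the barriers between feasible points lies between
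\[
\max\Big\{\Big\lceil\tfrac{\kappa-1}{\kappa+1}r\Big\rceil,\ \min\big\{r,\lfloor\sqrt{l/2}\rfloor-1\big\}\Big\}\qquad\text{and}\qquad\min\Big\{r,\ \Big\lceil\tfrac{\kappa-1}{\kappa+1}r\Big\rceil+\big\lceil\sqrt{2l}\,\big\rceil\Big\}.
\]

Proposition~\ref{prop:round} does not require convexity. It therefore also bounds the barrier that the rank constraint adds to an arbitrary smooth objective. Bounds that decay with the width of a network appear, for paths and without affine constraints, in \cite{FB}.

\begin{corollary}\label{cor:nonconvex}
Let $f$ be continuously differentiable and satisfy \eqref{smooth}. Let $0\le k<r$, $0\le d\le\nu(k+2)-2$ and $\tau>0$. Suppose that a map $\Gamma:\D^d\to\cL$ satisfies $f(\Gamma)<t$ and $\|\Gamma\|_*\le\tau$, and has rank at most $r$ on $\partial\D^d$. Then its boundary values extend to a map
\[
\D^d\to\F\Big(r,\ t+\frac{\beta\tau^2}{2(r-k)}\Big).
\]
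\end{corollary}

\begin{proof}
Put $\rho=r-k$ and $\lambda=\tau/\rho$. For $X=\Gamma(z)$ let $P=|X|(|X|+\lambda I)^{-1}$ and $S=XX^\top+\lambda|X^\top|$. The singular value decomposition shows that $(X,P,S)\in\K$ and $\rank(P)=\rank(X)$. It also gives $\tr P\le\tau/\lambda=\rho$ and $\tr S-\|X\|_F^2\le\tau^2/\rho$. Apply Proposition~\ref{prop:round}.
\end{proof}

The order $\beta\tau^2/r$ is attained. In the instance of Theorem~\ref{thm:lower}(i) with $\kappa=3$ and $s=r'=r$, the segment from $X_0$ to $X_1$ has $\beta=3$ and $\tau=3r/2$. Every path of rank at most $r$ between these points rises by at least $3r/4=\beta\tau^2/(9r)$.

\section{Applications}

We consider three classes of problems. The first uses Theorem~\ref{thm:red} directly. In the other two, the structure of the constraints gives much better bounds than their number does.

\medskip
\noindent{\bf Semidefinite programming} \cite{BM,BVB,WW}.
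Let $\mathcal C=\{Y\in\Sym^n:Y\succeq0,\ \A(Y)=b\}$ be nonempty and bounded, and let $\mathcal C_r$ be its subset of matrices of rank at most $r$. The Burer--Monteiro method minimizes a linear function $\langle C,Y\rangle$ on $\mathcal C_r$ in factored form.

\begin{corollary}\label{cor:sdp}
\begin{itemize}
\item[(i)] For every $C$ and every $t\ge\min_{\mathcal C}\langle C,Y\rangle$, the set $\{Y\in\mathcal C_r:\langle C,Y\rangle\le t\}$ is $\big(\binom{r+2}{2}-l-2\big)$-connected.
\item[(ii)] If $l<\binom{r+1}{2}+r$, then for almost every $C$ the function $\langle C,Y\rangle$ has exactly one local minimizer on $\mathcal C_r$, and this point minimizes it on $\mathcal C$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Apply Theorem~\ref{thm:red} to the positive semidefinite cone, with $\K'$ its matrices of rank at most $r$, $\Lambda=\A$, and $T$ the single pair $(b,\langle C,\cdot\rangle-t)$. An open face outside $\K'$ has dimension at least $\binom{r+2}{2}$, and $E$ is nonempty and convex.

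(ii) The set $\mathcal C_r$ is a finite union of smooth semialgebraic manifolds \cite[Proposition 2.9.10]{BCR}. By Sard's theorem, almost every linear function is a Morse function on each of them. Its critical sets are then discrete and semialgebraic, hence finite. So it has finitely many local minimizers on $\mathcal C_r$, and all of them are therefore strict. A strict local minimizer is an isolated point of its closed sublevel set. By (i) this set is connected, so it is a single point. The minimizer is thus the unique global minimizer on $\mathcal C_r$. By (i) again, the minima on $\mathcal C_r$ and $\mathcal C$ agree.
\end{proof}

The range in (ii) is the one found in \cite{WW}. For local minimizers, the corollary shows that it needs no regularity assumption on the constraints. Part (i) also covers the exceptional costs of \cite{OSV}: in this range, a spurious local minimizer on $\mathcal C_r$ is never strict.

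\medskip
\noindent{\bf Low-rank representation} \cite{LXL}.
One of the motivating examples of \cite{LXL} is
\[
\min_{W\in\R^{N\times N}}\ \frac12\sum_{i=1}^Nw_iB^iw_i^\top\qquad\text{s.t.}\quad We=e,\quad\rank(W)\le r,
\]
where $w_i$ is the $i$th row of $W$ and $e$ is the all-one vector. Suppose that $\mu I\preceq B^i\preceq\kappa\mu I$ for all $i$, with $\mu>0$. Then Assumption~\ref{ass} holds. There are $N$ constraints, but $UZV^\top e=0$ as soon as $Z(V^\top e)=0$. Hence $\nu(w)\ge\binom w2$, and Theorem~\ref{thm:main} applies with $j=0$ and $k=1$. Any two feasible matrices with objective values below $t$ are joined by a path that satisfies $We=e$, stays below $t$, and has rank at most
\[
\Big\lceil\frac{2\kappa}{\kappa+1}\,r\Big\rceil+1 .
\]
This bound does not depend on $N$.

\medskip
\noindent{\bf Matrix completion}.
Here the constraints prescribe some entries of $X$. They are the edges of a bipartite graph on the rows and columns. The graph is \emph{$\Delta$-degenerate} if every nonempty subgraph has a vertex of degree at most $\Delta$. Equivalently, the vertices can be ordered so that each has at most $\Delta$ earlier neighbors. The next proof chooses vectors one vertex at a time, as Lov\'asz, Saks and Schrijver \cite{LSS} do for orthogonal representations.

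\begin{theorem}\label{thm:comp}
Let $\Delta\ge1$. If the pattern is $\Delta$-degenerate and $r\ge2\Delta+1$, then for all values of the prescribed entries, the completions of rank at most $r$ form a nonempty path connected set. This can fail for $r=2\Delta$.
\end{theorem}

\begin{proof}
Number the vertices $1,\dots,N$ so that the set $N_v$ of earlier neighbors of $v$ has at most $\Delta$ elements. Write $[i]=\{1,\dots,i\}$. A \emph{configuration} is a tuple $x\in(\R^r)^N$ with $\langle x_u,x_v\rangle=b_{uv}$ on every edge, where $b_{uv}$ is the prescribed entry. The completions are a continuous image of the configurations, so it suffices to treat the latter.

Put $V_J=\spn\{x_u:u\in J\}$. Call $v$ \emph{free} if $x_v\notin V_J$ for all $J\subseteq[v-1]$ with $|J|<\Delta$. If all vertices before $v$ are free, the equations for $x_v$ from $N_v$ are independent. Their solution set has dimension at least $r-\Delta\ge\Delta+1$, so $v$ can be made free. Thus configurations exist.

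Fix any configuration $x$. Let $T_i$ be the set of configurations that agree with $x$ on $[i]$ and in which all later vertices are free. Then $T_N=\{x\}$, and $T_0$ does not depend on $x$. It suffices to prove two claims.

\emph{Claim 1: each $T_i$ is nonempty and path connected.} We choose the vectors at $v=i+1,\dots,N$ in turn, and show that the admissible choices up to $v$ form a connected manifold. On the manifold of choices before $v$, freeness gives
\[
\dim V_J=\dim V_{J\cap[i]}+|J\setminus[i]|\qquad(J\subseteq[v-1],\ |J|\le\Delta).
\]
These spaces have constant dimension, so they vary continuously. The equations at $v$ from $N_v\cap[i]$ are solved by the original $x_v$. The remaining equations from $N_v$ are independent of these and of each other. The solutions therefore form an affine bundle with fibers of dimension at least $\Delta+1$. Requiring $v$ to be free removes a closed set, which meets each fiber in finitely many affine spaces of dimension at most $\Delta-1$. What remains is an open set with nonempty connected fibers over a connected manifold. It is again a connected manifold.

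\emph{Claim 2: for $i\ge1$, some path of configurations leads from $T_i$ to $T_{i-1}$.} In this step $V_J$ refers to $x$. Since $r-\Delta>\Delta$, we can choose $z\perp V_{N_i}$ outside all $V_J$ with $J\subseteq[i]$ and $|J|\le\Delta$. Put $x_i(\varepsilon)=x_i+\varepsilon z$, and $x_u(\varepsilon)=x_u$ for $u<i$. The equations within $[i]$ still hold, and $i$ is free for $\varepsilon>0$.

Call a set $J\subseteq[i]$ with $|J|\le\Delta$ \emph{special} if $i\in J$ and $x_i\in V_{J\setminus\{i\}}$. Define
\[
W_J(\varepsilon):=\begin{cases}V_{J\setminus\{i\}}+\R z,&\text{if $J$ is special},\\ \spn\{x_u(\varepsilon):u\in J\},&\text{otherwise}.\end{cases}
\]
For $\varepsilon\ge0$, this space has constant dimension at most $|J|$, varies continuously, and contains $x_u(\varepsilon)$ for $u\in J$.

Let $v>i$ and $J=N_v\cap[i]$, and write $y$ for the unknown vector at $v$. If $J$ is special, replace the equation $\langle x_i(\varepsilon),y\rangle=b_{iv}$ by $\langle z,y\rangle=0$. The equations from $J\setminus\{i\}$ already imply $\langle x_i,y\rangle=b_{iv}$, so the modified equations imply the original ones for every $\varepsilon$. Whether or not $J$ is special, the equations from $J$ are now solvable, and their coefficient vectors span $W_J(\varepsilon)$.

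For $v=i+1,\dots,N$ in turn, we choose a continuous solution $x_v(\varepsilon)$ of the modified equations from $N_v$ on an interval $[0,\varepsilon_0]$. We require it to avoid the spaces
\[
W_{J\cap[i]}(\varepsilon)+\spn\{x_u(\varepsilon):u\in J\setminus[i]\},\qquad J\subseteq[v-1],\ |J|<\Delta .
\]
By the earlier choices, spaces of this form have constant dimension for $|J|\le\Delta$. As in Claim 1, the solution set is a nonempty affine space of dimension at least $\Delta+1$ that varies continuously. Choose an admissible point at $\varepsilon=0$, project it orthogonally onto the solution set for each $\varepsilon$, and shrink $\varepsilon_0>0$ if necessary. In the end $x(0)\in T_i$ and $x(\varepsilon_0)\in T_{i-1}$.

For the last assertion take $m=n=2\Delta+1$. Prescribe ones on the diagonal and zeros above it, but leave the corner entry $X_{1n}$ unspecified. In a subgraph of minimum degree at least $\Delta+1$, only the first $\Delta+1$ rows and the last $\Delta+1$ columns can occur. The subgraph would have to contain all edges between them, including the missing corner. So the pattern is $\Delta$-degenerate. Every singular completion has $X_{1n}\neq0$. Both signs occur: take $X_{1n}=X_{n1}=\pm1$ and set the other unspecified entries to zero. Hence the completions of rank at most $2\Delta$ are disconnected.
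\end{proof}

If $\Delta$ is the least integer for which the pattern is $\Delta$-degenerate, some subgraph has minimum degree $\Delta$. Counting parameters on this subgraph shows that almost all data have no completion of rank at most $\Delta/2$. For every pattern, therefore, the completions of all data are connected at about four times the rank that generic data need in order to be completed at all.

\section{Conclusions}

We have determined how highly connected the feasible set of \eqref{P} must be, and how much additional rank removes the barriers of a strongly convex objective. The first answer is exact. For paths, the second is exact without affine constraints and has the right order in their number. Neither result uses a constraint qualification.

Some questions remain. For paths, the best coefficient of $\sqrt l$ in Theorem~\ref{thm:main} lies between $1/\sqrt2$ and $\sqrt2$, and we have not determined the optimal dependence on $j$. Our proofs show that paths exist but do not bound their length or the cost of computing them. Finally, the general bounds say nothing when $l$ is close to $mn$, as it is for Hankel matrices. Theorem~\ref{thm:comp} suggests that such affine sets need invariants adapted to their structure.

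\end{document}
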